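# Exact complexity exponents of networks with semialgebraic computational units

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate at which infinite networks can be approximated by networks with $n$ units is determined for every semialgebraic threshold unit. The worst-case $\mathcal L^2$-error is $n^{-1/2-1/(2r)+o(1)}$, where $r-1$ is the dimension of the set of normals that decision boundaries can have at a typical input. The same exponent governs singular values of the integral transforms induced by the unit. The integer $r$ can be much smaller than both the number of inputs and the number of parameters. The results are applied to sigmoidal, radial, convolutional, and morphological units, and an exponent depending only on $r$ is also obtained for the supremum norm.

**Keywords:** Neural networks; Model complexity; Variational norms; Integral transforms; Semialgebraic units; Contact geometry

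## 1. Introduction

A computational unit is a function $\phi(x,a)$ of an input $x\in\mathbb R^d$ and a parameter $a\in\mathbb R^s$. Taken as a kernel, it defines the transform

$$T_{\phi,\mu}(w)(x)=\int w(a)\phi(x,a)\,d\mu(a),$$

whose values can be regarded as networks with infinitely many hidden units. A basic problem is to find how many units are needed to replace such a network within a given accuracy, and which property of $\phi$ decides this number.

The Maurey–Jones–Barron theorem (Pisier, 1981; Jones, 1992; Barron, 1993) provides a universal upper bound. Kůrková (2012) showed under minimal assumptions that it applies to infinite networks, so that $n$ units achieve an $\mathcal L^2$-error of order $\|w\|_{\mathcal L^1}n^{-1/2}$. Gurvits and Koiran (1997) obtained the rate $(\log n/n)^{1/2}$ in the supremum norm for threshold units. These exponents do not distinguish one type of unit from another.

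Better exponents have been derived by counting variables. Makovoz (1996) used covering numbers of the dictionary, while Mhaskar (2020) and Siegel and Xu (2024) used the dimension of the parameter set. For semialgebraic threshold units, discrepancy theory (Matoušek, Welzl, & Wernisch, 1993) gives the exponent

$$\frac12+\frac1{2\min(d,s)}. \tag{1}$$

It is optimal for perceptrons (Siegel & Xu, 2024). It is not optimal for axis-parallel boxes, where the exponent is 1 (Matoušek, 1999). To our knowledge, no formula for the exponent of a general unit has been available.

In this paper, we give such a formula for all semialgebraic threshold units. This class contains every classifier of fixed architecture built from arithmetic operations, comparisons, rectifiers, and maxima over finite or semialgebraic sets. We prove that the exact exponent is

$$\frac12+\frac1{2r},$$

where $r$ is an integer which can be read off from the normals of the decision boundaries. The boundaries may have corners, cusps, and degenerate curvature, and the parameter set need not be compact. The lower bound allows arbitrary output weights. For example, radial units which compare polynomial signals in the supremum norm have $r=2$. Their exponent is $3/4$ for every $d\ge3$, whereas (1) tends to $1/2$.

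For smooth boundaries of constant rank, $r$ is a form of the rotational curvature of Phong and Stein (1986), and the exponent is the one suggested by the theory of Fourier integral operators (Hörmander, 1985, Section 25.3). The main difficulty is to show that singularities never lower it. We cover the boundaries by curved planks, related to the tangency rectangles of Wolff (2000), and make the covering uniform by means of the Yomdin–Gromov lemma. We then iterate it in the manner of partition trees (Matoušek, 1992).

The paper is organized as follows. Section 2 defines the rank and states the main theorem. Section 3 reduces upper bounds to estimates of widths. Section 4 studies the geometry of decision boundaries, and Section 5 completes the proof. Section 6 contains applications, Section 7 treats the supremum norm, and Section 8 is a discussion. Published results used in the proofs are stated in the Appendix.

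## 2. Ranks of computational units

Let $\Omega=(0,1)^d$ and let $A\subseteq\mathbb R^s$ be semialgebraic. A *semialgebraic threshold unit* is the characteristic function $\phi$ of a semialgebraic subset of $\Omega\times A$. Its *dictionary* is $G_\phi=\{\phi(\cdot,a)\mid a\in A\}$. We write $\|\cdot\|$ for the norm of $\mathcal L^2(\Omega)$ and $|E|$ for the Lebesgue measure of a set $E$.

For a dictionary $G$, let $\operatorname{span}_nG$ be the set of linear combinations of at most $n$ of its elements. Let $B_G$ be the closure of $\operatorname{conv}(G\cup-G)$ in $\mathcal L^2(\Omega)$. This is the unit ball of $G$-variation, and it contains all infinite networks with $\|w\|_{\mathcal L^1}\le1$ (Kůrková, 2012, Corollary 5.3). The worst-case error of networks with $n$ units and the Kolmogorov width of the dictionary are

$$e_n(G)=\sup_{f\in B_G}\|f-\operatorname{span}_nG\|,\qquad d_n(G)=\inf_{\dim V\le n}\ \sup_{g\in G}\|g-V\|.$$

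For a probability measure $\mu$ on $A$, we denote by $\lambda_n(T_{\phi,\mu})$ the $n$-th singular value of $T_{\phi,\mu}:\mathcal L^2(A,\mu)\to\mathcal L^2(\Omega)$.

The *jump set* $J_a$ consists of those $x\in\Omega$ which have no neighborhood on which $\phi(\cdot,a)$ is constant almost everywhere. It is semialgebraic, and outside a set of dimension at most $d-2$ it is a $\mathcal C^2$ hypersurface. Define

$$L_a=\{(x,\nu)\mid J_a\text{ is a }\mathcal C^2\text{ hypersurface near }x\in J_a,\ \nu\text{ is a unit normal at }x\}.$$

The union $W=\bigcup_aL_a$ is a semialgebraic subset of $\Omega\times S^{d-1}$. The *rank* of $\phi$ is

$$r=\dim W-(d-1),$$

with $r=0$ when $W$ is empty. Clearly $r\le\min(d,s)$. If $r=0$, all jump sets lie in one algebraic hypersurface and the dictionary is finite up to null sets. If $r\ge1$, then $r-1$ is the largest dimension which $\{\nu\mid(x,\nu)\in W\}$ has for all $x$ in some nonempty open set. This follows from Lemma 4.1 below.

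**Theorem 2.1.** *Let $\phi$ be a semialgebraic threshold unit of rank $r\ge1$ and let $\alpha=\frac12+\frac1{2r}$. There exist $c>0$ and, for every $\varepsilon>0$, a constant $C_\varepsilon$ such that for all $n\ge2$*

(i) $c\,(n\log^2n)^{-\alpha}\le e_n(G_\phi)\le C_\varepsilon n^{-\alpha+\varepsilon}$;

(ii) $c\,n^{-1/(2r)}\le d_n(G_\phi)\le C_\varepsilon n^{-1/(2r)+\varepsilon}$;

(iii) $c\,n^{-\alpha}\le\sup_\mu\lambda_n(T_{\phi,\mu})\le C_\varepsilon n^{-\alpha+\varepsilon}$.

*The upper bound in (i) is achieved with output weights of $\ell_1$-norm at most 1.*

Thus in the worst case, accuracy $\eta$ requires $\eta^{-2r/(r+1)+o(1)}$ units.

A semialgebraic set or map has *bounded complexity* if the number and degrees of the polynomials describing it are bounded. Below, such bounds and the constants $C,c$ may depend on the unit and on previously fixed bounds. They never depend on $a$, on the scale $\delta$, or on the coefficients of auxiliary polynomials. *Nash* means semialgebraic and real analytic.

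## 3. Approximation from dictionaries of small width

The gain of a factor $n^{-1/2}$ in the next proposition is familiar from estimates for convex hulls (Makovoz, 1996; Carl, Kyrezi, & Pajor, 1999). We give a short proof using the rounding idea of Beck and Fiala (1981).

**Proposition 3.1.** *For every bounded $G\subset\mathcal L^2(\Omega)$ and $n\ge1$,*

$$e_{3n+1}(G)\le\sqrt{2/n}\;d_n(G).$$

*This remains true when the output weights are required to have $\ell_1$-norm at most 1.*

**Proof.** Let $V$ be a space of dimension at most $n$ within distance $\eta$ of all elements of $G$, and let $\Pi$ be the orthogonal projection onto $V$. It suffices to approximate a convex combination $f=\sum\mu_ig_i$ with $g_i\in G\cup-G$. Repeating terms, we may assume $\mu_i\le1/n$.

Put $y_i=g_i-\Pi g_i$ and minimize

$$F(w)=\Big\|\sum(w_i-\mu_i)y_i\Big\|^2-2\eta^2\sum w_i^2$$

subject to $0\le w_i\le1/n$, $\sum w_i=1$, and $\sum w_i\Pi g_i=\Pi f$. Choose a minimizer $w$ with the least number $k$ of coordinates in $(0,1/n)$.

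Suppose $k\ge2n+2$. The directions $v$ which are supported on these coordinates and preserve the equalities form a space of dimension at least $k/2$. On this space the quadratic form $\|\sum v_iy_i\|^2$ has trace at most $k\eta^2$. So $F$ is concave in some such direction. The corresponding feasible segment has an endpoint which is also a minimizer and has smaller $k$, a contradiction.

Thus $w$ has at most $3n+1$ nonzero coordinates. As $F(w)\le F(\mu)\le0$, we get $\|f-\sum w_ig_i\|^2\le2\eta^2\sum w_i^2\le2\eta^2/n$. □

The Hilbert–Schmidt norm of $(I-\Pi)T_{\phi,\mu}$ is at most $\sup_a\|\phi(\cdot,a)-V\|$. Hence also

$$\lambda_{2n}(T_{\phi,\mu})\le n^{-1/2}d_n(G_\phi). \tag{2}$$

All upper bounds in Theorem 2.1 therefore follow from the one in (ii).

## 4. Geometry of jump sets

At each point of $L_a$, some coordinate of the normal is nonzero. We treat the $d$ possibilities separately and describe the one in which it is the last coordinate.

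Write $x=(x',x_d)$. Locally $J_a$ is a graph $x_d=h(x')$, and we replace $(x,\nu)$ by $w=(x,p)\in\mathbb R^{2d-1}$ with $p=\nabla h(x')$. We keep the notation $L_a$ for the resulting set. It is a $\mathcal C^1$ manifold of dimension $d-1$ on which both the contact form

$$\theta=dx_d-p\cdot dx'$$

and $d\theta$ vanish. A *subfamily* is a semialgebraic family $(L'_a)$ in which each $L'_a$ is relatively open in $L_a$.

**Lemma 4.1.** *Suppose that the union of a subfamily $(L'_a)$ has dimension $d-1+\rho$ with $\rho\ge1$. Then there are open boxes $U\subset\mathbb R^{d-1}$ and $T\subset\mathbb R^\rho$, a semialgebraic map $t\mapsto a(t)$ on $T$, and a Nash function $h$ on $U\times T$ such that $\partial h/\partial t_\rho\ne0$ and*

$$j(x',t)=\big(x',\,h(x',t),\,\nabla_{x'}h(x',t)\big)$$

*is an embedding with $j(x',t)\in L'_{a(t)}$.*

**Proof.** Take a Nash cylindrical decomposition of $\{(a,w)\mid w\in L'_a\}$ with the coordinates ordered as $a,x',x_d,p$. A cell with $(d-1)$-dimensional fibers over $a$ is the graph of $(h,\nabla_{x'}h)$ for some Nash function $h(x',a)$.

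The fibers of such cells together are dense in every $L'_a$. Closure preserves dimension, so one of these cells has an image of dimension $d-1+\rho$ in the $w$-space. At some point its projection to that space has rank $d-1+\rho$. Restricting $a$ to a suitable $\rho$-dimensional coordinate slice of the base cell gives an immersion $j$.

Since $j$ is an immersion, $\nabla_th$ does not vanish identically. It remains to permute the coordinates of $t$ and shrink the boxes. □

The next lemma shows that the sets $L_a$ are ruled by leaves from a common family with at most $2r-1$ parameters, however large $d$ and $s$ may be. Locally, this is the classical reduction along Cauchy characteristics. We need it with finitely many semialgebraic pieces.

**Lemma 4.2.** *There exist a semialgebraic set $Y_0$ of dimension at most $d-1$ and finitely many triples $(Y,\pi,(L'_a))$ with the following properties. Each $Y\subset\mathbb R^{2d-1}$ is a Nash manifold of dimension $d-1+\rho$ for some $1\le\rho\le r$, the map $\pi:Y\to\mathbb R^{2\rho-1}$ is a Nash submersion, and $(L'_a)$ is a subfamily contained in $Y$. Moreover,*

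(i) *for each $a$, the set $Y_0$ and the sets $L'_a$ cover $L_a$ up to a set of dimension at most $d-2$;*

(ii) *$\theta|_{T_wY}=\zeta_w\circ d\pi_w$, where $\zeta_w$ is a nonzero linear form whose kernel is constant on connected subsets of fibers of $\pi$;*

(iii) *$\dim\pi(L'_a)\le\rho-1$ for each $a$.*

**Proof.** We use induction on the dimension $d-1+\rho$ of the union of a subfamily. If $\rho\le0$, this union can serve as $Y_0$.

Let $\rho\ge1$ and let $\overline Y$ be an irreducible component of top dimension of the Zariski closure of the union. Remove from $\overline Y$ its singular points and all the other components. Lemma 4.1, applied to the part of the subfamily in the remaining set, gives coordinates $(x',t)$ on an open subset of it. In these coordinates,

$$\theta=\sum_{i\le\rho}h_{t_i}\,dt_i=h_{t_\rho}\Big(dt_\rho+\sum_{i<\rho}q_i\,dt_i\Big),\qquad q_i=h_{t_i}/h_{t_\rho}. \tag{3}$$

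The $\rho$ rows $(h_{t_i},\nabla_{x'}h_{t_i})$ are independent, as $j$ is an immersion. Subtracting $q_i$ times the last row from the $i$-th gives $(0,h_{t_\rho}\nabla_{x'}q_i)$. So the $2\rho-1$ functions $t_i,q_i$ have independent differentials.

Consider the *characteristic space*

$$N_w=\{v\in T_w\overline Y\cap\ker\theta\mid d\theta(v,v')=0\text{ for all }v'\in T_w\overline Y\cap\ker\theta\}.$$

It is unchanged when $\theta$ is multiplied by a nonvanishing function. By (3), it equals $\ker d(t,q)$ on our open set, and so it has dimension $d-\rho$ there. This set is Zariski dense, and $N_w$ is given by linear equations with rational coefficients. Hence on a nonempty Zariski open set, $N_w$ has a basis of $d-\rho$ rational vector fields.

Each of the Nash functions $t_i,q_i$ is algebraic over the function field $\mathbb R(\overline Y)$ and is annihilated by these vector fields. Applying a vector field to its monic minimal equation gives an equation of lower degree. Therefore the vector fields annihilate all coefficients of the minimal equation.

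These coefficients generate a field of transcendence degree at least $2\rho-1$. Choose $2\rho-1$ algebraically independent elements of this field as the components of $\pi$. Then there is a nonempty Zariski open set $Y$ of nonsingular points, disjoint from the other components, on which $\pi$ is a submersion, $\theta|_{TY}\neq0$, and $\ker d\pi_w=N_w$.

To prove (ii), complete $\pi$ to local coordinates $(\pi,y)$. As $\theta$ vanishes on $N_w$, we have $\theta=\sum\zeta_i\,d\pi_i$. The form

$$d\theta(\partial_{y_k},\cdot)=\sum_i(\partial_{y_k}\zeta_i)\,d\pi_i$$

vanishes on $\ker\theta$. Thus $\partial_{y_k}\zeta$ is parallel to $\zeta$, and $\ker\zeta$ is locally constant along fibers.

Let $L'_a$ be the part of the given subfamily lying in $Y$. It is relatively open, because $Y$ is open in the Zariski closure. In the ambient space, $d\theta$ is nondegenerate on the $(2d-2)$-dimensional hyperplane $\ker\theta$. The subspace $T_wL'_a$ is isotropic of dimension $d-1$, so it is its own $d\theta$-orthogonal complement. Hence $N_w\subseteq T_wL'_a$. Thus $\pi$ has rank $(d-1)-(d-\rho)=\rho-1$ on $L'_a$, which gives (iii).

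Do this for all components of top dimension. For each $a$, replace the uncovered part of the subfamily by its relative interior, which discards a set of dimension at most $d-2$. The new subfamily has a union of smaller dimension, and the induction hypothesis applies. □

A *chart* is a Nash diffeomorphism of $\Omega$ onto an open subset of $\Omega$. The following covering is the main step of the proof. It requires no bounds on the derivatives of the chart.

**Proposition 4.3.** *Let $\Phi$ be a chart of bounded complexity and $0<\delta<1/2$. There is a family $\mathcal P$ of at most $C\delta^{-r}$ subsets of $\Omega$ of bounded complexity, called planks, with the following property. For every $a$, some $\mathcal P_a\subseteq\mathcal P$ covers $\Phi^{-1}(J_a)$ up to a set of dimension at most $d-2$ and satisfies*

$$\sum_{P\in\mathcal P_a}|P|\le C\delta.$$

**Proof.** The points coming from $Y_0$ form a single plank of measure zero. So it suffices to treat one triple from Lemma 4.2. After a Nash change of each coordinate of its target, we may assume that $\pi$ takes values in $(0,1)^{2\rho-1}$.

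*Parametrization.* For $w=(x,p)\in Y$ with $x\in\Phi(\Omega)$, let $u=\Phi^{-1}(x)$ and let $\nu$ be the unit vector in the direction of $D\Phi(u)^{\mathsf T}(-p,1)$. The pair $(u,\nu)$ determines $w$ smoothly, and $\nu\cdot du$ is a positive multiple of $\theta$.

By Theorem A.1, the set of all triples $(\pi(w),u,\nu)$ is covered by at most $C$ maps

$$(z,y)\mapsto\big(\gamma(z),\,u(z,y),\,\nu(z,y)\big),\qquad(z,y)\in(0,1)^k\times(0,1)^l,$$

of bounded complexity and bounded $\mathcal C^2$-norm. Both the map and $\gamma$ are injective, so $k\le2\rho-1$ and $l\le d-\rho$. Fix one of these maps and write $w(z,y)$ for the corresponding point of $Y$.

For fixed $z$, the points $w(z,y)$ form a connected subset of a fiber of $\pi$. Lemma 4.2(ii) therefore gives

$$\nu\cdot\partial_yu=0,\qquad\text{and the kernel of }\ \omega_{z,y}:=\nu\cdot\partial_zu\ \text{ does not depend on }y. \tag{4}$$

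The linear forms $\omega_{z,y}$ on $\mathbb R^k$ are bounded and Lipschitz in $(z,y)$, with constant $C$.

*The planks.* Divide $(0,1)^k$ into cubes $Q$ of side comparable to $\sqrt\delta$. Let $z_Q$ be the center of $Q$. Choose $y_Q$ so that the norm of $\ell_Q:=\omega_{z_Q,y_Q}$ is at least half of $\sup_y|\omega_{z_Q,y}|$. By (4), every $\omega_{z_Q,y}$ is a multiple of $\ell_Q$ by a factor of modulus at most 2.

Cut $Q$ into slabs

$$\Sigma=\{z\in Q\mid i\delta\le\ell_Q(z-z_Q)<(i+1)\delta\},\qquad i\in\mathbb Z.$$

Each nonempty slab defines a plank $u(\Sigma\times(0,1)^l)$ of bounded complexity. The number of planks is at most $C\delta^{-k/2}\delta^{-1/2}\le C\delta^{-\rho}$.

*The measure of a plank.* Divide $(0,1)^l$ into cubes $Q'$ of side comparable to $\sqrt\delta$, and fix $(z_1,y_1)\in\Sigma\times Q'$. For $(z,y)\in\Sigma\times Q'$, the vector $u(z,y)-u(z_1,y_1)$ has length $O(\sqrt\delta)$. By Taylor's formula and (4), its inner product with $\nu(z_Q,y_1)$ equals

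$$\omega_{z_Q,y_1}(z-z_1)+O(\delta)=O(\delta).$$

Thus $|u(\Sigma\times Q')|\le C\delta^{(d+1)/2}$. Summing over at most $C\delta^{-(d-\rho)/2}$ cubes $Q'$, we see that each plank has measure at most $C\delta^{(\rho+1)/2}$.

*The planks needed for one unit.* Let

$$Z_a=\{z\mid w(z,y)\in L'_a\text{ for some }y\},$$

and put into $\mathcal P_a$ the planks whose slabs meet $Z_a$. They cover all points coming from $L'_a$ under our map. The set $Z_a$ has bounded complexity. By Lemma 4.2(iii) and the injectivity of $\gamma$, its dimension is at most $\rho-1$. Hence it meets at most $C\delta^{-(\rho-1)/2}$ cubes $Q$.

By Theorem A.1 applied after rescaling, $Z_a\cap Q$ is a union of at most $C$ sets, in each of which any two points are joined by a semialgebraic $\mathcal C^1$ path $z(\tau)$ of length at most $C\sqrt\delta$. For such a path, choose a semialgebraic, hence piecewise $\mathcal C^1$, function $y(\tau)$ with $w(z(\tau),y(\tau))\in L'_a$.

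Since $\theta$ vanishes on $L'_a$, we have $\omega_{z(\tau),y(\tau)}(z'(\tau))=0$ for all but finitely many $\tau$. By (4), the same holds with $y_Q$ in place of $y(\tau)$. Therefore

$$|\ell_Q(z'(\tau))|=|(\omega_{z_Q,y_Q}-\omega_{z(\tau),y_Q})(z'(\tau))|\le C\sqrt\delta\,|z'(\tau)|.$$

So $\ell_Q$ varies by at most $C\delta$ along the path, and $Z_a$ meets at most $C$ slabs in each cube. The total measure of the selected planks is at most $C\delta^{-(\rho-1)/2}\delta^{(\rho+1)/2}=C\delta$. □

## 5. Proof of the main theorem

### 5.1. Upper bounds

To iterate Proposition 4.3, we fill planks by charts which are almost volume preserving up to scale. The *distortion* of a chart is $\sup|\det D\Phi|/\inf|\det D\Phi|$.

**Lemma 5.1.** *Let $E\subseteq\Omega$ have bounded complexity and let $0<\eta<1/2$. There are at most $C\log^d(1/\eta)$ charts of bounded complexity and distortion at most $2^d$ whose images are disjoint, lie in $E$, and cover $E$ up to measure $C\eta$.*

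**Proof.** We use induction on $d$, the case $d=0$ being trivial. It suffices to treat an open cell $\{x'\in E',\ f(x')<x_d<g(x')\}$ with Nash functions $f,g$.

Discard the part where $g-f\le\eta$. Split the rest of $E'$ into the $O(\log(1/\eta))$ sets on which $2^{-i-1}<g-f\le2^{-i}$, and apply the induction hypothesis to each. Extend the resulting charts by $x_d=f+u_d(g-f)$. This at most doubles the distortion. The omitted measure is at most $\eta+\sum_iC\eta2^{-i}$. □

**Proof of the upper bounds in Theorem 2.1.** Fix an integer $m$, on which the constants may now depend, and let $\delta$ be small. We build a tree of charts of depth $m$ whose root is the identity.

At a node $\Phi$ of depth less than $m$, take the planks from Proposition 4.3. Apply Lemma 5.1 to each of them with $\eta=\delta^{r+m}$. For every chart $\Psi$ so obtained, $\Phi\circ\Psi$ is a child of $\Phi$. As $m$ is fixed, all nodes have bounded complexity and distortion. Each has at most

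$$M=C\delta^{-r}\log^d(1/\delta)$$

planks and at most $M$ children.

Attach to $\Phi$ the sets $\Phi(P)$, $P\in\mathcal P$, and the images of its children. Consider the nonzero polynomials describing $\Omega$ and the sets attached to $\Phi$ *and to its ancestors*. We call the connected components of the complement of their zero sets the *cells of $\Phi$*.

There are at most $CM$ such polynomials, all of bounded degree. By Theorem A.2, $\Phi$ has at most $CM^d$ cells. It is essential that this exponent does not grow with the depth. Let $V$ be spanned by the characteristic functions of the cells in $\Omega$ of all nodes of depth less than $m$. Then

$$\dim V\le CM^{m-1+d}. \tag{5}$$

Fix $a$. Let $\Phi$ have depth $i$ and let $U\subseteq\Phi(\Omega)$ be a union of cells of its parent, with $U=\Omega$ for the root. We claim that, almost everywhere,

$$\chi_U\,\phi(\cdot,a)=v+\chi_E,\quad\text{where } v\in V,\ E\subseteq U,\ |E|\le C\delta^{m-i}|\Phi(\Omega)|. \tag{6}$$

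For $i=m$ take $v=0$. For $i<m$, the set $U$ is a union of cells of $\Phi$ up to a null set. Each cell is either contained in or disjoint from each attached set. We sort the cells in $U$ into three classes.

1. *Cells in the image of a child arising from a plank in $\mathcal P_a$.* Assign each to one such child, and apply (6) to each child with the union of its assigned cells. The images of these children have total measure at most $C\delta|\Phi(\Omega)|$. So the resulting error sets have total measure at most $C\delta^{m-i}|\Phi(\Omega)|$.

2. *Other cells contained in some $\Phi(P)$ with $P\in\mathcal P_a$.* They lie in the sets omitted in Lemma 5.1. Their total measure is at most $C\delta^{-r}\delta^{r+m}|\Phi(\Omega)|$. We add to $E$ their parts on which $\phi(\cdot,a)=1$.

3. *The remaining cells.* Such a cell is open and connected, and it meets $J_a$ in a set of dimension at most $d-2$, which cannot disconnect it. So $\phi(\cdot,a)$ is constant almost everywhere on the cell, and its contribution belongs to $V$.

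This proves (6) by descending induction. At the root it gives $\|\phi(\cdot,a)-V\|^2\le C\delta^m$ for every $a$. Together with (5), this yields $d_n(G_\phi)=O(n^{-\beta})$ whenever

$$\beta<\frac{m}{2r(m-1+d)}.$$

As $m$ is arbitrary, the upper bound in (ii) follows. Proposition 3.1 and (2) give those in (i) and (iii). □

### 5.2. Lower bounds

We follow the strategy used for perceptrons by Makovoz (1996) and Siegel and Xu (2024), which combines almost orthogonality with a comparison of entropies.

**Proposition 5.2.** *For every $N$ there are $g_1,\dots,g_N\in G_\phi$ such that for all $b\in\mathbb R^N$,*

$$\Big\|\sum b_ig_i\Big\|\ge cN^{-1/(2r)}\|b\|_2. \tag{7}$$

**Proof.** For a suitable choice of the last coordinate, Lemma 4.1 applies with $\rho=r$. Around each point $(x',h(x',t))$ there is a ball in $\Omega$ in which $J_{a(t)}$ coincides with the graph of $h(\cdot,t)$. Its radius can be chosen semialgebraically, so it is bounded below on smaller boxes. Thus for some $\eta_0>0$, on the tube

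$$\{x'\in U,\ |x_d-h(x',t)|<\eta_0\}$$

the function $g_t=\phi(\cdot,a(t))$ is almost everywhere the characteristic function of one side of the graph.

Shrink the boxes further. As $j$ is an immersion, we can ensure that for all $t,t'\in T$ the difference $\Delta=h(\cdot,t')-h(\cdot,t)$ satisfies on $U$

$$|\Delta|<\eta_0/2,\qquad|\Delta|+|\nabla\Delta|\ge c_1|t-t'|,\qquad\|\Delta\|_{\mathcal C^k}\le C_k|t-t'|\ \text{ for all }k. \tag{8}$$

Choose $\kappa\in\mathcal C_c^\infty(U)$ with integral 1. Choose $F\in\mathcal C_c^\infty(-1,1)$ with $F(0)=1$ and with vanishing moments of orders $0,\dots,r$. For large $R$ put

$$\psi_t(x)=\kappa(x')\,F'\big(R(x_d-h(x',t))\big).$$

Integration in $x_d$ gives

$$\langle g_{t'},\psi_t\rangle=\pm\frac1R\int\kappa\,F(R\Delta)\,dx',\qquad\langle\psi_{t'},\psi_t\rangle=\frac1R\int\kappa^2F_1(R\Delta)\,dx'.$$

Here $F_1$ is the autocorrelation of $F'$. It is compactly supported and also has vanishing moments of orders $0,\dots,r$.

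Let $t\ne t'$. By (8), the images of the measures $\kappa\,dx'$ and $\kappa^2dx'$ under $\Delta/|t-t'|$ have smooth densities on $(-c_1/2,c_1/2)$, with derivatives bounded uniformly in $t,t'$. Expand these densities at 0 and use the vanishing moments. It follows that both integrals above are $O((R|t-t'|)^{-r-1})$ when $R|t-t'|$ is large. For $d=1$ they simply vanish.

Let $t$ run through a grid in $T\subset\mathbb R^r$ of spacing $K/R$, where $K$ is a large constant. By the Schur test, the matrix $(R\langle g_{t'},\psi_t\rangle)$ differs from a diagonal matrix with entries $\pm1$ by at most $1/2$ in operator norm. The Gram matrix of the $\psi_t$ has norm at most $C/R$. Hence for $f=\sum b_tg_t$,

$$\frac{\|b\|_2}{2R}\le\Big(\sum_t\langle f,\psi_t\rangle^2\Big)^{1/2}\le CR^{-1/2}\|f\|.$$

The grid has at least $cR^r$ points, so we may take $R=CN^{1/r}$. □

**Proof of the lower bounds in Theorem 2.1.** By (7), all eigenvalues of the Gram matrix of $g_1,\dots,g_N$ are at least $cN^{-1/r}$. Taking $N=n$ and $\mu$ uniform on the corresponding parameters gives the lower bound in (iii). The one in (ii) then follows from (2).

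Since $\|b\|_1\le\sqrt N\|b\|_2$, the set $B_{G_\phi}$ contains an $N$-dimensional Euclidean ball of radius $\eta=cN^{-\alpha}$. Its elements are bounded by 1 in absolute value, so truncating approximants to $[-1,1]$ does not increase errors.

On any $k$ inputs, $G_\phi$ has at most $(Ck)^s$ restrictions by Theorem A.2. For each choice of $n$ restrictions, the output weights produce at most $(Ck)^n$ patterns of comparisons with $k$ given thresholds. Thus $\operatorname{span}_nG_\phi$ can shatter $k$ points only if $2^k\le(Ck)^{(s+1)n}$. Its pseudo-dimension, and that of its truncation, is therefore $O(n\log n)$.

Suppose $e_n(G_\phi)<\eta/4$. By Theorem A.4, our ball is then covered by $(C/\eta)^{Cn\log n}$ balls of radius $\eta/2$. Comparison of volumes shows that at least $2^N$ are needed. For $N=\lceil C'n\log^2n\rceil$ with $C'$ large, this is a contradiction, which proves the lower bound in (i). □

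## 6. Sigmoidal, radial, and morphological units

Let $p:\Omega\times A\to\mathbb R$ be semialgebraic and continuous in $x$, with $p(\cdot,a)$ nonconstant for some $a$. Let $\sigma$ be a *sigmoidal* function, that is, a nondecreasing function with limits 0 and 1. The Heaviside function $\vartheta=\chi_{[0,\infty)}$ is an example. Consider the dictionary

$$G_{\sigma,p}=\{\sigma(v\,p(\cdot,a)+b)\mid a\in A,\ v,b\in\mathbb R\}.$$

Let $W_p$ be the set of pairs $(x,\pm\nabla_xp/|\nabla_xp|)$, taken over all $(x,a)$ for which $p(\cdot,a)$ is $\mathcal C^2$ near $x$ with nonzero gradient. We call $r=\dim W_p-(d-1)\ge1$ the *gradient rank* of $p$.

**Corollary 6.1.** *Let $p$ have gradient rank $r$ and let $\sigma$ be sigmoidal. The worst-case error on the unit ball of $G_{\sigma,p}$-variation of networks with $n$ units and output weights of $\ell_1$-norm at most $n^\kappa$ is*

$$n^{-1/2-1/(2r)+o(1)}$$

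*for each fixed $\kappa\ge0$. For $\sigma=\vartheta$, the restriction on the weights may be dropped.*

**Proof.** For each $a$, call a level of $p(\cdot,a)$ *exceptional* if it is a critical value, or if its level set meets the non-$\mathcal C^2$ locus in dimension $d-1$. There are finitely many such levels.

The Heaviside units with nonexceptional levels form a semialgebraic family. It is dense in $G_{\vartheta,p}$, as one sees by slightly increasing $b$. Its set $W$ has the same closure as $W_p$, so its rank is $r$. Thus Theorem 2.1 settles the case $\sigma=\vartheta$.

For general $\sigma$ we have

$$\sigma(z)=\int_0^1\chi_{\{\sigma>y\}}(z)\,dy,\qquad\vartheta(z)=\lim_{k\to\infty}\sigma(k^2z+k).$$

As for perceptrons (Kůrková, Kainen, & Kreinovich, 1997), it follows that the unit balls of the two variations coincide. The second identity also transfers the upper bound.

Since $\sigma$ is monotone, $G_{\sigma,p}$ has finite pseudo-dimension. By Theorem A.4, the admitted networks have an $n^{-2}$-net of size $\exp(Cn\log n)$. The volume comparison of Section 5.2 gives the lower bound. □

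Gradient ranks are easy to find. Wherever a maximum of differentiable functions is differentiable, its gradient is that of any function attaining the maximum.

**Perceptrons and Euclidean radial units.** All directions occur, so $r=d$.

**Radial units in other norms.** Let $p(x,a)$ be a semialgebraic norm of $x-a$, with $a\in\mathbb R^d$. For a polyhedral norm, $r=1$. For the spectral norm of $k\times l$ matrices, the gradients are the unit matrices of rank one. Hence $r=k+l-1$, while $d=kl$.

**Morphological units.** Let $x$ encode a signal $x(t)=\sum x_if_i(t)$, $t\in[0,1]^k$, with fixed polynomials or splines $f_i$. Let

$$p(x,a)=\max_t\big(x(t)-g(t,a)\big)$$

for a continuous semialgebraic family of templates $g$. The gradients are among the vectors $(f_i(t))_i$, so $r\le k+1$, independently of $d$ and $s$. Similarly, the distance $\max_{[0,1]}|x(t)-a(t)|$ between polynomials of degree less than $d$ has $r=2$ for all $d\ge3$. Indeed, every interior $t$ occurs as a unique nondegenerate maximizer. The exact exponent is then $3/4$.

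**Convolutional units with global max-pooling.** Let $p$ be the maximum, over patches of $k$ pixels, of a continuous semialgebraic subnetwork applied to the patch. Then $r\le k$, whatever the size of the image and the depth of the subnetwork.

Theorem 2.1 also has a consequence for the Fourier transform. For a bounded set $K$ with a sufficiently regular boundary, $\widehat{\chi_K}\in\mathcal L^q$ when $q>2d/(d+1)$ (see Ko & Lee, 2017). For semialgebraic sets we obtain the exact range.

**Corollary 6.2.** *Let $K\subset\mathbb R^d$ be bounded and semialgebraic with nonempty interior. Let $r-1$ be the dimension of the set of unit normals at the smooth points of the jump set of $\chi_K$. For $1\le q\le2$, we have $\widehat{\chi_K}\in\mathcal L^q(\mathbb R^d)$ if and only if $q>2r/(r+1)$.*

**Proof.** We may assume that $K$ lies in $(1/4,3/4)^d$. The unit $\phi(x,a)=\sum_{j\in\mathbb Z^d}\chi_K(x-a-j)$, $x,a\in\Omega$, has rank $r$. For Lebesgue measure $\mu$, the singular values of $T_{\phi,\mu}$ are the moduli of the Fourier coefficients of $\chi_K$. By the Plancherel–Pólya theorem, these form an $\ell_q$-sequence exactly when $\widehat{\chi_K}\in\mathcal L^q$. Theorem 2.1(iii) gives this for $q>2r/(r+1)$.

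Suppose the coefficients belong to $\ell_q$ with $q=2r/(r+1)$. Keeping the $n$ largest gives $d_{2n}(G_\phi)=o(n^{1/2-1/q})=o(n^{-1/(2r)})$. This contradicts Theorem 2.1(ii). □

## 7. Approximation in the supremum norm

Proposition 4.3 relies on Lebesgue measure. For other measures we partition the space of leaves by a polynomial. A related lifting was used by Ellenberg, Solymosi, and Zahl (2016) to count tangencies of plane curves.

**Proposition 7.1.** *Let $\phi$ be a semialgebraic threshold unit of rank $r\ge1$ and let $0<\beta<1/(4r-2)$. For every absolutely continuous probability measure $\xi$ on $\Omega$, the $n$-width of $G_\phi$ in $\mathcal L^2(\Omega,\xi)$ is at most $Cn^{-\beta}$, with $C$ independent of $\xi$.*

**Proof.** We first prove an analogue of Proposition 4.3 for every integer $D\ge1$ and every finite absolutely continuous measure $\xi$. There are at most $C_0D^{2r-1}$ planks, of complexity bounded in terms of $D$, such that each $J_a$ is covered up to dimension $d-2$ by planks whose $\xi$-measures sum to at most $C_0\xi(\Omega)/D$. The constant $C_0$ does not depend on $D$ or $\xi$.

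Fix a triple from Lemma 4.2 and put $M_x=\{\pi(w)\mid w\in Y\text{ lies over }x\}$. For almost all $x$, this set has dimension at most $\rho-1$. Apply Theorem A.3 to the Zariski closures of the nonempty sets $M_x$, with $x$ ranging over a large random sample from $\xi/\xi(\Omega)$. These closures are almost surely distinct, because $\pi$ is open.

The sets $\{x\mid M_x\cap O\ne\emptyset\}$, where $O$ is a component of the complement of a hypersurface of degree at most $D$, form a class of finite VC-dimension. By the uniform law of large numbers, we obtain a nonzero polynomial $Q$ of degree at most $D$ such that for every component $O$ of $\{Q\ne0\}$, the plank

$$P_O=\operatorname{cl}\{x\mid M_x\cap O\ne\emptyset\}$$

has measure at most $CD^{-\rho}\xi(\Omega)$. Taking the closure adds only a null set. There are at most $CD^{2\rho-1}$ such planks.

Choose a vector $v$ at which the leading form of $Q$ is nonzero. For each $z\in\pi(L'_a)$, the points $z+\tau v$ with small $\tau>0$ lie in a single component $O$. Any finitely many components arising in this way are all met by one translate of $\pi(L'_a)$. By Theorem A.3, there are at most $CD^{\rho-1}$ of them.

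The closures of these components cover $\pi(L'_a)$. As $\pi$ is open, their planks cover the projection of $L'_a$ to $\Omega$. Adding the null plank coming from $Y_0$ proves the asserted covering.

Now build a tree of depth $m$ with root $\Omega$. The children of a node $X$ are the sets $X\cap P$, where $P$ runs through the planks for the restriction of $\xi$ to $X$. Define the cells of a node from its planks and those of its ancestors, and define $V$ as in Section 5.1. Each node has at most $C(D)m^d$ cells. The proof of (6), in which the second class is now absent, gives

$$\dim V\le C(D)\,m^{d+1}(C_0D^{2r-1})^m,\qquad\|\phi(\cdot,a)-V\|^2_{\mathcal L^2(\xi)}\le(C_0/D)^m.$$

It remains to fix $D$ sufficiently large in terms of $\beta$ and let $m$ vary. □

**Theorem 7.2.** *Let $p$ be as in Section 6, with gradient rank $r$, and let $G=G_{\vartheta,p}$. For every $\varepsilon>0$ and every $f$ in the uniform closure of $\operatorname{conv}(G\cup-G)$,*

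$$\|f-\operatorname{span}_nG\|_{\sup}\le C_\varepsilon\,n^{-\frac12-\frac1{4r-2}+\varepsilon}.$$

**Proof.** Take $2n$ units, with repetitions allowed. Form the matrix $H$ whose rows are their distinct vectors of values. By Theorem A.2 it has $O(n^d)$ rows. Choose an input for each row.

Increasing the biases slightly, we can make all levels nonexceptional and all units constant near the chosen inputs, without changing their values there. Every probability distribution on the rows is then realized by an absolutely continuous measure on $\Omega$.

Let $\beta$ be as in Proposition 7.1. By that proposition and the argument for (2), each weighted matrix in Theorem A.5 has $k$-th singular value $O(k^{-1/2-\beta})$. Its trace norm is therefore $O(n^{1/2-\beta})$. This remains true after adding a row of ones.

Theorem A.5 gives signs for the units such that all signed sums are $O(n^{1/2-\beta}\sqrt{\log 2n})$. The added row allows us to balance the signs exactly, at the cost of a factor 2. So the average of the $2n$ units differs uniformly from an average of $n$ of them by $O(n^{-1/2-\beta}\sqrt{\log 2n})$.

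Every convex combination is a uniform limit of averages of $2^j$ units. Halve these repeatedly and sum the errors, as in Matoušek et al. (1993). Treating positive and negative weights separately completes the proof. □

By the uniform law of large numbers, Theorem 7.2 applies to all infinite networks with $\|w\|_{\mathcal L^1}\le1$. It improves (1) whenever $2r-1<\min(d,s)$. For the supremum distance between polynomials, it gives the exponent $2/3-\varepsilon$ in every degree. By Section 5.2, the uniform exponent cannot exceed $\frac12+\frac1{2r}$.

## 8. Discussion

For semialgebraic threshold units, a single integer determines the exponents of network complexity, of the widths of the dictionary, and of the singular values of the induced integral transforms. In the nontrivial case, the only possible exponents of approximation are $1,\frac34,\frac23,\frac58,\dots$. A Boolean combination of a fixed number of units has its jump set in the union of their jump sets. So its exponent is at least the smallest of theirs.

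The constants depend on the unit, and hence on $d$, so the results concern growth of complexity with accuracy rather than tractability in $d$. Some loss in the upper bounds is unavoidable. For orthants, $r=1$ and the transform is a tensor power of the Volterra operator, whose singular values have order $n^{-1}\log^{d-1}n$. We do not know whether $n^\varepsilon$ can always be replaced by a power of $\log n$.

We have not determined the exact exponent in the supremum norm for $1<r<d$. Units with rectified outputs or transcendental inner functions are also outside our results. In particular, Lemma 4.2 uses algebraicity in an essential way.

## Appendix

We use standard facts of semialgebraic geometry (Bochnak, Coste, & Roy, 1998). Sets defined by first-order formulas are semialgebraic. Nash cylindrical decompositions and semialgebraic choice functions exist. These operations, as well as passing to connected components and Zariski closures, preserve bounded complexity. Euclidean and Zariski closures preserve dimension.

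The first theorem is the cellular form of the Yomdin–Gromov lemma, with the coordinates grouped into two blocks.

**Theorem A.1** (Binyamini & Novikov, 2021). *A semialgebraic set in $[-1,1]^{k_0}\times[-1,1]^{l_0}$ is the union of the images of finitely many injective semialgebraic $\mathcal C^2$ maps $(z,y)\mapsto(\gamma(z),F(z,y))$, defined on cubes $(0,1)^k\times(0,1)^l$, with $\gamma$ injective. Their number, complexity, and $\mathcal C^2$-norms are bounded in terms of the complexity of the set.*

In particular, such a set of dimension $k$ meets $O(\eta^{-k})$ cubes of a grid of side $\eta$.

**Theorem A.2** (Warren, 1968). *The zero sets of $N$ nonzero polynomials of degree at most $D$ divide $\mathbb R^k$ into at most $C_k(ND)^k$ open connected components. The number of sign patterns of the polynomials has a bound of the same form.*

**Theorem A.3** (Guth, 2015; Barone & Basu, 2012). *Given $N$ varieties in $\mathbb R^k$ of bounded complexity and dimension at most $l<k$, and $D\ge1$, there is a nonzero polynomial $Q$ of degree at most $D$ such that each component of $\{Q\neq0\}$ meets at most $CD^{l-k}N$ of them. For every nonzero $Q$ of degree at most $D$, each such variety meets at most $CD^l$ components.*

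The *pseudo-dimension* of a class of functions is the VC-dimension of the class of their subgraphs.

**Theorem A.4** (Haussler, 1992). *A class of $[-1,1]$-valued functions of pseudo-dimension $k\ge1$ has, for $0<\eta<1$, an $\eta$-net of size at most $(C/\eta)^{Ck}$ in $\mathcal L^2$ of any probability measure.*

**Theorem A.5** (Matoušek, Nikolov, & Talwar, 2020). *Let $H$ be a real matrix with $m$ rows. Suppose that $P^{1/2}HQ^{1/2}$ has trace norm at most $\Gamma$ for all nonnegative diagonal matrices $P,Q$ of trace 1. Then $\|Hv\|_\infty\le C\Gamma\sqrt{\log 2m}$ for some vector $v$ of signs.*

## References

Barone, S., & Basu, S. (2012). Refined bounds on the number of connected components of sign conditions on a variety. *Discrete & Computational Geometry*, 47, 577–597.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 930–945.

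Beck, J., & Fiala, T. (1981). "Integer-making" theorems. *Discrete Applied Mathematics*, 3, 1–8.

Binyamini, G., & Novikov, D. (2021). The Yomdin–Gromov algebraic lemma revisited. *Arnold Mathematical Journal*, 7, 419–430.

Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry*. Berlin: Springer.

Carl, B., Kyrezi, I., & Pajor, A. (1999). Metric entropy of convex hulls in Banach spaces. *Journal of the London Mathematical Society*, 60, 871–896.

Ellenberg, J. S., Solymosi, J., & Zahl, J. (2016). New bounds on curve tangencies and orthogonalities. *Discrete Analysis*, 2016:18.

Gurvits, L., & Koiran, P. (1997). Approximation and learning of convex superpositions. *Journal of Computer and System Sciences*, 55, 161–170.

Guth, L. (2015). Polynomial partitioning for a set of varieties. *Mathematical Proceedings of the Cambridge Philosophical Society*, 159, 459–469.

Haussler, D. (1992). Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100, 78–150.

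Hörmander, L. (1985). *The analysis of linear partial differential operators IV*. Berlin: Springer.

Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20, 608–613.

Ko, H., & Lee, S. (2017). Fourier transform and regularity of characteristic functions. *Proceedings of the American Mathematical Society*, 145, 1097–1107.

Kůrková, V. (2012). Complexity estimates based on integral transforms induced by computational units. *Neural Networks*, 33, 160–167.

Kůrková, V., Kainen, P. C., & Kreinovich, V. (1997). Estimates of the number of hidden units and variation with respect to half-spaces. *Neural Networks*, 10, 1061–1068.

Makovoz, Y. (1996). Random approximants and neural networks. *Journal of Approximation Theory*, 85, 98–109.

Matoušek, J. (1992). Efficient partition trees. *Discrete & Computational Geometry*, 8, 315–334.

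Matoušek, J. (1999). *Geometric discrepancy*. Berlin: Springer.

Matoušek, J., Nikolov, A., & Talwar, K. (2020). Factorization norms and hereditary discrepancy. *International Mathematics Research Notices*, 2020(3), 751–780.

Matoušek, J., Welzl, E., & Wernisch, L. (1993). Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 13, 455–466.

Mhaskar, H. N. (2020). Dimension independent bounds for general shallow networks. *Neural Networks*, 123, 142–152.

Phong, D. H., & Stein, E. M. (1986). Hilbert integrals, singular integrals, and Radon transforms I. *Acta Mathematica*, 157, 99–157.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'analyse fonctionnelle 1980–1981*. Palaiseau: École Polytechnique.

Siegel, J. W., & Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, 24, 481–537.

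Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 167–178.

Wolff, T. (2000). Local smoothing type estimates on $L^p$ for large $p$. *Geometric and Functional Analysis*, 10, 1237–1288.
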